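\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cm}{C_{\mathrm{mix}}}
\newcommand{\Cp}{C_{\mathrm{path}}}
\newcommand{\gp}{\gamma_{\mathrm{path}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Fast-slow reduction for finite-state actor-critic\\
mean dynamics from a single comparison estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that changes its policy also moves the equilibrium of the population
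it observes. Prytula modeled this feedback by coupling an actor $\theta$ and a
critic $w$ to a fast state law, $\delta\dot\mu=Q_\theta^*\mu$, and proved that
as $\delta\to0$ the flow tracks a reduced flow on $(\theta,w)$ and the global
attractors converge upper semicontinuously. That proof assumes both uniform
mixing of the fixed-policy chains and exponential stability along every
measurable policy path. We give a shorter, self-contained proof that needs only
the first assumption. It rests on one inequality, obtained by freezing the
generator and giving the trajectory a stationary past. Two substitutions in
this inequality yield uniqueness and Lipschitz continuity of the stationary
law, and the initial-layer estimate with its $O(\delta)$ remainder. The bounds
hold for every $\delta>0$ at the fixed-policy mixing rate, which can strictly
exceed every pathwise rate.
\end{abstract}

\section{Introduction}

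The users of a recommender take some time to settle after its policy changes.
If the policy is being learned, they never finish settling, and the learner
trains on a distribution that lags behind the stationary one. Prytula
\cite{Pry} studies this lag in a finite-state actor-critic model. The actor
parameter $\theta$ and the critic state $w$ move at speed of order one, while
the state law follows
\[
\delta\dot\mu=Q_\theta^*\mu .
\]
The question is whether, for small $\delta$, one may replace $\mu$ by the
stationary law $\mu_\theta$ of the current generator.

The main result of \cite{Pry}, Theorem~8 with Corollary~9, says that one may.
On finite time intervals the exact and reduced flows differ by an exponentially
decaying initial layer plus $O(\delta)$, and the exact attractors approach the
lifted reduced attractor. The proof builds on the existence of these attractors
\cite[Theorem~2]{Pry} and treats the Markov chain in two stages. First, a
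resolvent is constructed to show that $\theta\mapsto\mu_\theta$ is Lipschitz.
Second, the moving target $\mu_{\theta(t)}$ is differentiated almost
everywhere, and the error is propagated by the non-autonomous evolution family.
The decay of that family is a separate hypothesis, for which a minorization
criterion is supplied.

We reprove all of these results, replacing both stages by
Lemma~\ref{lem:freeze}. The lemma compares a solution of the forward equation
with the stationary law of an arbitrary frozen parameter $\vartheta$, and its
proof is one differentiation. For a constant policy path it is the Lipschitz
bound on $\mu_\theta$. For $\vartheta=\theta(t)$ it is the initial-layer bound.
Thus we need no resolvent, no derivative of the stationary law, and no decay
estimate for a non-autonomous evolution. In particular, the pathwise hypothesis
drops out of the theorem. Beyond calculus and compactness, the proof uses only
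the basic existence and continuous-dependence theory of ODEs and Gronwall's
inequality.

The ingredients have a long history. Variation of constants around a frozen
coefficient is the method of freezing from stability theory; see \cite{Vin} and
its references. The same formula underlies the perturbation bounds for Markov
chains of Mitrophanov \cite{Mit} and of Zeifman and coauthors \cite{ZKS}, and
Lemma~\ref{lem:freeze} is a bound of their type in which the size of the
perturbation is kept inside the time integral. Kovchegov \cite{Kov} compares a
slowly varying chain with its terminal generator in the case of linear
interpolation, and auxiliary fixed-policy chains are a standard device in
discrete-time reinforcement learning \cite{WZXG,ZXL}. For smoother data, the
sufficiency of frozen stability is familiar from Tikhonov's theorem
\cite[Chapter~11]{Khalil}, and adiabatic expansions are available
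\cite{AFGG,KYZ}. Our contribution is to arrange the freezing argument so that
it gives the whole Markov-chain part of the theorem at once, for merely
Lipschitz generators and with no loss in the exponent. The critic energy bound,
the Gronwall comparison, and the passage to attractors are standard
\cite{HLR,Rob}, and there we follow the outline of \cite{Pry}.

\section{Model}

We recall the system of \cite{Pry}. The states are $i\in S=\{1,\dots,N\}$, and
the actions $a$ range over a finite nonempty set. The data are rewards
$r_{i,a}\in\R$, features $\psi_{i,a}\in\R^d$ and $\varphi_{i,a}\in\R^m$, and
constants $R_\theta,\tau,\lambda_c>0$. Let $\Theta=[-R_\theta,R_\theta]^d$, let
$\Delta_S\subset\R^N$ be the probability simplex, and let $\cZ\subset\R^N$ be
the subspace of vectors with coordinate sum zero. We write $|\cdot|$ for the
Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

The policy and the occupancy measure are
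\[
\pi_\theta(a\mid i)=
\frac{\exp(\psi_{i,a}\cdot\theta/\tau)}{\sum_{a'}\exp(\psi_{i,a'}\cdot\theta/\tau)},
\qquad
\nu_{\theta,\mu}(i,a)=\mu_i\,\pi_\theta(a\mid i).
\]
They determine the critic coefficients
\[
b(\theta,\mu)=\sum_{i,a}\nu_{\theta,\mu}(i,a)\,r_{i,a}\varphi_{i,a},
\qquad
A(\theta,\mu)=\lambda_cI+\sum_{i,a}\nu_{\theta,\mu}(i,a)\,
\varphi_{i,a}\varphi_{i,a}^\top,
\]
and the actor field $G$, with components
$G_j=(R_\theta^2-\theta_j^2)\widetilde G_j$, where
\[
\widetilde G(\theta,w,\mu)=\sum_{i,a}\nu_{\theta,\mu}(i,a)
\bigl(r_{i,a}+\varphi_{i,a}\cdot w-\tau\log\pi_\theta(a\mid i)\bigr)
\nabla_\theta\log\pi_\theta(a\mid i).
\]
These functions are smooth on $\R^d\times\R^m\times\R^N$.

A \emph{generator} is an $N\times N$ matrix $Q=(q_{ij})$ with nonnegative
off-diagonal entries and zero row sums. Its transpose $Q^*$ maps $\R^N$ into
$\cZ$. A \emph{stationary law} of $Q$ is a vector $p\in\Delta_S$ with $Q^*p=0$.

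\begin{assumption}\label{ass:gen}
The matrices $Q_\theta$, $\theta\in\Theta$, are generators, and for some
$L_Q>0$,
\[
\|Q_\theta^*-Q_\vartheta^*\|_{1\to1}\le L_Q|\theta-\vartheta|
\qquad(\theta,\vartheta\in\Theta).
\]
\end{assumption}

For $\delta>0$ the exact system is
\begin{equation}\label{eq:main}
\dot\theta=G(\theta,w,\mu),\qquad
\dot w=b(\theta,\mu)-A(\theta,\mu)w,\qquad
\delta\dot\mu=Q_\theta^*\mu
\end{equation}
on $X=\Theta\times\R^m\times\Delta_S$. The metric $d_X$ comes from the norm
$|\theta|+|w|+|\mu|_1$, and
$\dist_X(B,B')=\sup_{x\in B}\inf_{x'\in B'}d_X(x,x')$. A \emph{global
attractor} of a semiflow is a compact set that is mapped onto itself at every
time and attracts each bounded set in this semidistance.

\section{Global attractor}

The reduction needs a compact region, independent of $\delta$, that
trajectories enter and do not leave. Each of the three variables is confined by
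a short argument. For the state law it is the following standard fact.

\begin{lemma}\label{lem:stoch}
Let $Q(t)$ be a bounded measurable family of generators. For $t\ge s$, the
solution matrix $P(t,s)$ of $\dot p=Q(t)^*p$ is column-stochastic. Hence it
preserves $\Delta_S$ and $\cZ$ and does not increase $|\cdot|_1$.
\end{lemma}

\begin{proof}
Column sums are conserved because $Q(t)^*$ maps into $\cZ$. Choose $c$ so that
every $Q(t)^*+cI$ has nonnegative entries. Then $e^{c(t-s)}P(t,s)$ is the
solution matrix for this nonnegative coefficient, so it is a limit of
nonnegative Picard iterates.
\end{proof}

Put
\[
B_b=\max_{i,a}|r_{i,a}|\cdot\max_{i,a}|\varphi_{i,a}|,\qquad
R_w=\max\{1,2B_b/\lambda_c\},\qquad
K=\Theta\times\{|w|\le R_w\}\times\Delta_S .
\]

\begin{theorem}\label{thm:attractor}
Let Assumption~\ref{ass:gen} hold and let $\delta>0$. The solutions of
\eqref{eq:main} form a continuous semiflow $S_\delta(t)$ on $X$. The compact
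set $K$ is forward invariant and absorbs every bounded set, and
$\cA_\delta=\omega(K)=\bigcap_{t\ge0}S_\delta(t)K$ is the unique global
attractor.
\end{theorem}

\begin{proof}
Extend $Q_\theta$ to $\theta\in\R^d$ through the nearest-point projection onto
$\Theta$. The vector field is then locally Lipschitz on the whole Euclidean
space. Consider a maximal solution starting in $X$.

Lemma~\ref{lem:stoch} keeps $\mu$ in $\Delta_S$. The function
$u_j=R_\theta^2-\theta_j^2$ solves the scalar linear equation
$\dot u_j=-2\theta_j\widetilde G_j\,u_j$, so it stays nonnegative and $\theta$
stays in $\Theta$. Since $\nu_{\theta,\mu}$ is a probability measure, we have
$|b|\le B_b$ and $w\cdot Aw\ge\lambda_c|w|^2$. Therefore
\[
\frac{d}{dt}|w|^2\le2|w|\bigl(B_b-\lambda_c|w|\bigr)\le-\lambda_c|w|^2
\qquad\text{whenever }|w|\ge R_w,
\]
which gives $|w(t)|\le\max\{R_w,e^{-\lambda_ct/2}|w(0)|\}$. So solutions are
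bounded, hence global, and they form a continuous semiflow on $X$ for which $K$
is forward invariant and absorbing.

The sets $S_\delta(t)K$ are nonempty, compact, and decreasing in $t$. Their
intersection $\cA_\delta=\omega(K)$ is thus nonempty and compact, and each of
its neighborhoods contains $S_\delta(t)K$ for large $t$. It therefore attracts
$K$, and with it every bounded set. Continuous maps commute with decreasing
intersections of compact sets, so $S_\delta(s)\cA_\delta=\cA_\delta$. Finally,
a closed set contains every invariant set that it attracts, so any two global
attractors coincide.
\end{proof}

\section{Comparison with a fixed policy}

We next measure how far the state law can be from the equilibrium of one fixed
policy. The only hypothesis concerns chains whose parameter does not move.

\begin{assumption}\label{ass:mix}
Assumption~\ref{ass:gen} holds, and for some $\Cm\ge1$ and $\gamma>0$,
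\[
|e^{tQ_\theta^*}\xi|_1\le\Cm e^{-\gamma t}|\xi|_1
\qquad(\theta\in\Theta,\ \xi\in\cZ,\ t\ge0).
\]
\end{assumption}

Imagine that before time $0$ the policy was constant and the chain was in
equilibrium. An arbitrary initial law is then a single jump at time $0$, and
the effect of this jump is the initial layer.

\begin{lemma}\label{lem:freeze}
Let Assumption~\ref{ass:mix} hold. Let $\theta:[0,\infty)\to\Theta$ be
continuous, put $\theta(s)=\theta(0)$ for $s<0$, and let
$\mu:[0,\infty)\to\Delta_S$ solve $\delta\dot\mu(s)=Q_{\theta(s)}^*\mu(s)$.
Fix $t\ge0$ and $\vartheta\in\Theta$. If $p_0$ and $p$ are stationary laws of
$Q_{\theta(0)}$ and $Q_\vartheta$ respectively, then
\begin{equation}\label{eq:freeze}
|\mu(t)-p|_1\le
\Cm e^{-\gamma t/\delta}|\mu(0)-p_0|_1
+\Cm L_Q\int_0^\infty e^{-\gamma u}\,|\theta(t-\delta u)-\vartheta|\,du .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu(s)=p_0$ for $s<0$, so that the forward equation holds for all
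$s\ne0$, and consider
\[
f(s)=e^{(t-s)Q_\vartheta^*/\delta}\bigl(\mu(s)-p\bigr),\qquad s\le t.
\]
We have $f(t)=\mu(t)-p$, and $f(s)\to0$ as $s\to-\infty$ because
$p_0-p\in\cZ$. At $s=0$ the function jumps by
$e^{tQ_\vartheta^*/\delta}(\mu(0)-p_0)$, whose norm is at most the first term
of \eqref{eq:freeze}. Elsewhere, since $Q_\vartheta^*p=0$,
\[
f'(s)=\delta^{-1}e^{(t-s)Q_\vartheta^*/\delta}
\bigl(Q_{\theta(s)}^*-Q_\vartheta^*\bigr)\mu(s).
\]
Here the exponential acts on a vector of $\cZ$ of norm at most
$L_Q|\theta(s)-\vartheta|$, because $|\mu(s)|_1=1$. With $s=t-\delta u$, the
integral $\int_{-\infty}^t|f'(s)|_1\,ds$ is therefore at most the second term
of \eqref{eq:freeze}. As $f(t)$ is the jump plus the integral of $f'$, the
claim follows.
\end{proof}

\begin{proposition}\label{prop:invlaw}
Under Assumption~\ref{ass:mix}, each $Q_\theta$ has exactly one stationary law
$\mu_\theta$, and
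\[
|\mu_\theta-\mu_\vartheta|_1\le L_\mu|\theta-\vartheta|
\quad(\theta,\vartheta\in\Theta),
\qquad L_\mu:=\Cm L_Q/\gamma .
\]
\end{proposition}

\begin{proof}
For $v\in\Delta_S$, the averages $v_n=n^{-1}\int_0^ne^{tQ_\theta^*}v\,dt$ lie
in $\Delta_S$ and satisfy $|Q_\theta^*v_n|_1\le2/n$, so any limit point is
stationary. Now let $p_0$ and $p$ be any stationary laws of $Q_\theta$ and
$Q_\vartheta$. For the constant path $\theta$ and the constant solution $p_0$,
inequality \eqref{eq:freeze} reads $|p_0-p|_1\le L_\mu|\theta-\vartheta|$. This
is the Lipschitz bound, and the case $\vartheta=\theta$ is uniqueness.
\end{proof}

\begin{remark}\label{rem:reduced}
The reduced system on $\Theta\times\R^m$ is
\[
\dot{\bar\theta}=G(\bar\theta,\bar w,\mu_{\bar\theta}),\qquad
\dot{\bar w}=b(\bar\theta,\mu_{\bar\theta})
-A(\bar\theta,\mu_{\bar\theta})\bar w .
\]
Once $\mu_\theta$ is extended by projection, its field is locally Lipschitz by
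Proposition~\ref{prop:invlaw}. The bounds on $\theta$ and $w$ in the proof of
Theorem~\ref{thm:attractor} used nothing about $\mu$ except $\mu\in\Delta_S$.
That proof therefore gives a continuous semiflow $\bar S(t)$, with the forward
invariant absorbing set $\Theta\times\{|w|\le R_w\}$ and a global attractor
$\cA_0$. Using the lift $\ell(\theta,w)=(\theta,w,\mu_\theta)$, define
\[
\Gamma_0(t)(\theta_0,w_0,\mu_0)=\ell\bigl(\bar S(t)(\theta_0,w_0)\bigr),
\qquad \widehat\cA_0=\ell(\cA_0).
\]
Then $\Gamma_0(t)K\subset K$. Since $\ell$ is Lipschitz, $\widehat\cA_0$ is
compact and $\dist_X(\Gamma_0(t)K,\widehat\cA_0)\to0$ as $t\to\infty$.
\end{remark}

\section{Fast-slow reduction}

By \eqref{eq:freeze}, the state law remembers the policy only over a time of
order $\delta$. During that time the actor moves by $O(\delta)$. It is
therefore enough to freeze the policy at the moment of observation. Set
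\[
M_G=\max_K|G|,\qquad \kappa=\Cm L_QM_G/\gamma^2 .
\]

\begin{theorem}\label{thm:tracking}
Let Assumption~\ref{ass:mix} hold. For $\delta>0$ and
$x_0=(\theta_0,w_0,\mu_0)\in K$, the trajectory
$S_\delta(t)x_0=(\theta^\delta(t),w^\delta(t),\mu^\delta(t))$ satisfies
\begin{equation}\label{eq:layer}
|\mu^\delta(t)-\mu_{\theta^\delta(t)}|_1
\le\Cm e^{-\gamma t/\delta}|\mu_0-\mu_{\theta_0}|_1+\kappa\delta
\qquad(t\ge0).
\end{equation}
For each $T>0$ there is a constant $C_T$, independent of $\delta$ and $x_0$,
such that
\begin{equation}\label{eq:track}
d_X\bigl(S_\delta(t)x_0,\Gamma_0(t)x_0\bigr)
\le\Cm e^{-\gamma t/\delta}|\mu_0-\mu_{\theta_0}|_1+C_T\delta
\qquad(0\le t\le T).
\end{equation}
In particular, for $0<t_*\le T$, the left side of \eqref{eq:track} tends to $0$
as $\delta\to0$, uniformly in $x_0\in K$ and $t\in[t_*,T]$.
\end{theorem}

\begin{proof}
The trajectory stays in $K$, so $\theta^\delta$, extended by $\theta_0$ to
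negative times, is $M_G$-Lipschitz. Take $\vartheta=\theta^\delta(t)$ in
\eqref{eq:freeze}. The integral there is at most
$\int_0^\infty e^{-\gamma u}M_G\delta u\,du=M_G\delta/\gamma^2$, which proves
\eqref{eq:layer}.

Let $\eta(t)$ and $\rho(t)$ denote the left sides of \eqref{eq:layer} and
\eqref{eq:track}, and write
$\Gamma_0(t)x_0=(\bar\theta(t),\bar w(t),\mu_{\bar\theta(t)})$. The field
$(G,b-Aw)$ is smooth, so it has a Lipschitz constant $L$ on the compact convex
set $K$, from $d_X$ to the norm $|\theta|+|w|$. This field drives the
$(\theta,w)$ components of both trajectories from the same initial value.
Together with Proposition~\ref{prop:invlaw}, this gives, at time $t$,
\[
|\theta^\delta-\bar\theta|+|w^\delta-\bar w|\le L\int_0^t\rho(s)\,ds,
\qquad
|\mu^\delta-\mu_{\bar\theta}|_1\le\eta+L_\mu|\theta^\delta-\bar\theta| .
\]
Hence $\rho(t)\le\eta(t)+\Lambda\int_0^t\rho(s)\,ds$ with
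$\Lambda=(1+L_\mu)L$. By Gronwall's inequality, \eqref{eq:layer}, and
$|\mu_0-\mu_{\theta_0}|_1\le2$, we obtain for $t\le T$
\[
\rho(t)\le\eta(t)+\Lambda e^{\Lambda T}\int_0^T\eta(s)\,ds
\le\eta(t)+\Lambda e^{\Lambda T}\bigl(2\Cm/\gamma+\kappa T\bigr)\delta .
\]
This yields \eqref{eq:track} with
$C_T=\kappa+\Lambda e^{\Lambda T}(2\Cm/\gamma+\kappa T)$. On $[t_*,T]$ the
right side of \eqref{eq:track} is at most
$2\Cm e^{-\gamma t_*/\delta}+C_T\delta$, which tends to $0$.
\end{proof}

\begin{corollary}\label{cor:usc}
Under Assumption~\ref{ass:mix}, $\dist_X(\cA_\delta,\widehat\cA_0)\to0$ as
$\delta\to0$.
\end{corollary}

\begin{proof}
For every $T>0$ we have $\cA_\delta\subset S_\delta(T)K$, so \eqref{eq:track}
gives
\[
\dist_X(\cA_\delta,\widehat\cA_0)\le
2\Cm e^{-\gamma T/\delta}+C_T\delta
+\dist_X\bigl(\Gamma_0(T)K,\widehat\cA_0\bigr).
\]
Take the upper limit as $\delta\to0$, and then let $T\to\infty$ using
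Remark~\ref{rem:reduced}.
\end{proof}

\begin{remark}\label{rem:full}
Theorem~8 and Corollary~9 of \cite{Pry} assume in addition that, for all
$\delta>0$ and all measurable paths $\vartheta:[0,\infty)\to\Theta$, every
$\cZ$-valued solution of $\delta\dot\xi=Q_{\vartheta(t)}^*\xi$ satisfies
\begin{equation}\label{eq:path}
|\xi(t)|_1\le\Cp e^{-\gp(t-s)/\delta}|\xi(s)|_1\qquad(0\le s\le t),
\end{equation}
with fixed $\Cp\ge1$ and $\gp>0$. The theorem there bounds the left sides of
\eqref{eq:layer} and \eqref{eq:track}, for $t\le T$ and $\delta\le1$, by a
$T$-dependent multiple of $e^{-\gp t/\delta}|\mu_0-\mu_{\theta_0}|_1+\delta$.
For constant paths, \eqref{eq:path} is Assumption~\ref{ass:mix} with the pair
$(\Cp,\gp)$. Applying Theorem~\ref{thm:tracking} with this pair recovers the
statement of \cite{Pry} in full, including its exponent.
\end{remark}

The proof of the reduction is now complete. Although \eqref{eq:path} is no
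longer needed, the reference-state criterion of \cite[Proposition~10]{Pry}
remains a convenient test for Assumption~\ref{ass:mix}. It also has a short
proof, in which Doeblin's classical splitting is applied to the generator
itself.

\begin{proposition}\label{prop:minor}
Let Assumption~\ref{ass:gen} hold. Suppose there are $k\in S$ and $q>0$ with
$q_{ik}(\theta)\ge q$ for all $i\ne k$ and $\theta\in\Theta$. Then
\eqref{eq:path}, and hence Assumption~\ref{ass:mix}, holds with constant $1$
and rate $q$.
\end{proposition}

\begin{proof}
Let $J=\one e_k^\top-I$ be the generator that jumps to $k$ at rate one. Then
$Q_\theta-qJ$ is still a generator, and $J^*=-I$ on $\cZ$. If $\xi$ is as in
\eqref{eq:path}, then $\zeta(t)=e^{qt/\delta}\xi(t)$ solves
$\delta\dot\zeta=(Q_{\vartheta(t)}-qJ)^*\zeta$. By Lemma~\ref{lem:stoch},
$|\zeta(t)|_1$ is nonincreasing.
\end{proof}

For $N\ge2$, the constants in \cite{Pry} are $(1-\alpha)^{-1}$ and
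$-q\log(1-\alpha)$ with $0<\alpha\le e^{-1}$, so both are improved.

\section{A three-state example}

The rate in Theorem~\ref{thm:tracking} can be larger than any rate allowed in
\eqref{eq:path}. Take $N=3$ and $\Theta=[-1,1]$, with arbitrary rewards and
features. Let $Q_1$ have only the transitions $1\to2\to3$ and let $Q_{-1}$ have
only the transitions $3\to2\to1$, all at rate one. Put
$Q_0=\frac13\one\one^\top-I$, and interpolate linearly on $[-1,0]$ and on
$[0,1]$. This family satisfies Assumption~\ref{ass:gen}. It has no reference
state, since $q_{21}=q_{32}=q_{13}=0$ at $\theta=1$.

On $\cZ$, for $\pm\theta\ge0$, we have $Q_\theta^*=-I+|\theta|B_\pm$, where
\[
B_+\xi=(0,\xi_1,-\xi_1),\qquad B_-\xi=(-\xi_3,\xi_3,0).
\]
Since $B_\pm^2=0$ and $|B_\pm\xi|_1\le|\xi|_1$ on $\cZ$,
\[
|e^{tQ_\theta^*}\xi|_1=e^{-t}\bigl|\xi+t|\theta|B_\pm\xi\bigr|_1
\le(1+t)e^{-t}|\xi|_1 .
\]
Thus Theorem~\ref{thm:tracking} applies with every $\gamma\in(0,1)$ and
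$\Cm=(1-\gamma)^{-1}$.

Now let $\xi=(1,0,-1)$, so that $(B_++B_-)\xi=\xi$. Take $\delta=1$ and a path
that alternates between $1$ and $-1$ on $2n$ equal subintervals of $[0,t]$. By
the Lie product formula $(e^{U/n}e^{V/n})^n\to e^{U+V}$, the solution started
from $\xi$ has, at time $t$, the value
\[
\bigl(e^{tQ_{-1}^*/(2n)}e^{tQ_1^*/(2n)}\bigr)^n\xi
\;\longrightarrow\;e^{t(Q_{-1}^*+Q_1^*)/2}\xi=e^{-t/2}\xi
\qquad(n\to\infty).
\]
So \eqref{eq:path} would give $e^{-t/2}\le\Cp e^{-\gp t}$ for all $t$, which
forces $\gp\le\frac12$. The pathwise rate is limited by rapid switching, which
an actor of bounded speed cannot perform.

The example compares rates and does not assert that \eqref{eq:path} fails.
Exponential stability under switching is studied in the consensus literature
\cite{Mor}, but no result of that kind is used here.

\section{Discussion}

In its usual form the method of freezing leaves the unknown solution inside the
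variation-of-constants integral. Closing the estimate then requires slow
variation and costs part of the decay rate \cite{Vin}. In
Lemma~\ref{lem:freeze} the unknown inside the integral is a probability vector,
so its norm is already known. This is why \eqref{eq:layer} holds for every
$\delta>0$ with the full rate $\gamma$. The stationary past makes the initial
layer appear directly in terms of $|\mu_0-\mu_{\theta_0}|_1$, even though the
generator is frozen at $\theta^\delta(t)$.

The actor-critic structure enters only through the compact absorbing set $K$
and the Lipschitz bound for the slow field on $K$. The same reduction therefore
applies to other learning rules with these two properties. Unlike the arguments
of \cite{Pry}, the proofs above have not been formalized in a proof assistant.

\end{document}
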